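# Worst-Case Hypergraph Reconstruction at Every Hyperedge Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard first step in recovering a hypergraph from its projected graph is to list the maximal cliques. Wang and Kleinberg showed that the accuracy of this step can be doubly exponentially small in the number $m$ of hyperedges. Their argument needs hyperedges of exponential size.

We extend their theorem to hyperedges of size at most $r$, for every $r\ge2$, and prove a matching converse. The least nonzero accuracy is $2^{-F}$, where
$$F=\Theta\Big(\min\Big\{r\sqrt m,\ \frac{mr}{\log r},\ \frac{2^m}{\sqrt m}\Big\}\Big).$$
We find the leading constant of $F$ outside two transition windows, and for fixed $r$ we find the accuracy itself up to a constant factor. The main tool is an asymptotically sharp bound on the logarithm of the number of maximal cliques in terms of the total size of the hyperedges. We also show that, for unrestricted sizes, the doubly exponential loss affects every algorithm, including supervised ones.

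## 1 Introduction

Projecting a hypergraph turns each hyperedge into a clique. Overlapping hyperedges then create further cliques, which need not correspond to any real interaction. Wang and Kleinberg [1, Theorem 3] quantified this effect. Among Sperner hypergraphs with $m$ hyperedges, the worst-case accuracy of returning all maximal cliques is at most $2^{-W}$, where
$$W=\binom{m-1}{\lfloor m/2\rfloor-1}\sim\frac{2^m}{\sqrt{2\pi m}}.$$
The same bound appears in their later paper [2].

Their example has a node for every set of hyperedges, so each hyperedge has $2^{m-1}$ nodes. In their datasets, the mean hyperedge size is below seven. This paper describes the worst case over the whole range between these scales.

**The challenge.** A size limit leaves $mr$ node–hyperedge incidences to distribute. Low degrees allow many nodes, while high degrees allow complicated overlaps. An upper bound on the clique count must handle arbitrary mixtures of degrees, and a matching construction must waste almost no incidences.

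**Previous work.** Without a size limit, the problem reduces to counting maximal intersecting families, whose growth is known [3, 4]. That count carries no information about $r$. The degeneracy bound of Eppstein, Löffler and Strash [5] gives at most $2^{O(r\sqrt m)}$ maximal cliques. We show that this exponent has the right order when $\log r=O(\sqrt m)$, and the wrong order beyond that. Closest to our main tool is the work of Davoodi, Gerbner, Methuku and Vizer [6]. They found the asymptotic minimum total size of a clique cover of a complete multipartite graph with parts of a fixed size. We extend their lower bound for parts of size three to every graph with at least as many maximal cliques.

**Our approach.** A small subset of each maximal clique settles all its choices between nonadjacent nodes of low total degree. On the remaining nodes, the scaled degrees form a fractional vertex cover of the complement graph, which controls the count. For the constructions, we combine covering arrays so that their rows share hyperedges.

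**Contributions.**

- We determine the order of the worst-case exponent for all $m$ and $r$, and its leading constant outside two windows (Theorem 1).
- We determine the worst case in terms of total size (Theorem 2).
- We identify the unrestricted worst case exactly and extend it to all algorithms (Theorem 3). We also check that the other quantitative result of [1], a $1-1/e$ sampling guarantee, has the best possible constant unless P = NP (Theorem 4).

## 2 Preliminaries

Logarithms have base 2, and $\kappa=(\log 3)/3\approx0.528$.

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ has distinct nonempty hyperedges $E_1,\dots,E_m$ whose union is $V$. Its *rank* is $\max_i|E_i|$ and its *total size* is $\sum_i|E_i|$. It is *Sperner* if no hyperedge contains another. A node $u$ has *signature* $\sigma(u)=\{i:u\in E_i\}$ and *degree* $d(u)=|\sigma(u)|$.

**Projected Graph.** The projection $G$ joins two distinct nodes when their signatures intersect. We write $\mathcal M$ for its set of maximal cliques. These are the maximal independent sets of its complement.

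**Covers.** Let $K_t(v)$ be the complete multipartite graph with $t$ parts of size $v$. It has $v^t$ maximal cliques. An *$r$-cover* of a graph is a list of cliques, each of size at most $r$, that together contain every edge. Let $N_v(t)$ be the least number of cliques, of any size, covering the edges of $K_t(v)$.

**Known Results.** We use the following published facts.

- **(F1)** An $n$-node graph has at most $3^{n/3}$ maximal independent sets [7], and at most $2^{n/2}$ if it is triangle-free [8].
- **(F2)** Suppose $|A_i|\le a$ and $|B_i|\le b$ for $i\in[t]$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$. Then $t\le\binom{a+b}{a}$ [9].
- **(F3)** A fractional vertex cover assigns nonnegative weights to nodes so that the ends of each edge have total weight at least 1. Some minimum-weight one uses only the values $0,\frac12,1$ [10].
- **(F4)** For fixed $v\ge2$, $N_v(t)=(v/2+o(1))\log t$ ([11]; see also [6, Theorem 5]).
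- **(F5)** For fixed $r\ge2$ and all large $n\equiv1\pmod{r(r-1)}$, there is a family of $r$-subsets of $[n]$ containing each pair exactly once [12].
- **(F6)** The number $\lambda(m)$ of maximal intersecting families of subsets of $[m]$ satisfies $W\le\log\lambda(m)\le(1+o(1))W$ [3].

## 3 Task Definition

As in [1], an output $\mathcal R$ has accuracy $|\mathcal E\cap\mathcal R|/|\mathcal E\cup\mathcal R|$. The maximal clique algorithm outputs $\mathcal R=\mathcal M$.

Three pairs forming a triangle already give this algorithm accuracy zero. The content of the bound in [1] is therefore its count of maximal cliques. We study two quantities that retain this content:

- **Clique count:** $\mu(m,r)$ is the largest $|\mathcal M|$ over hypergraphs with $m$ hyperedges and rank at most $r$.
- **Accuracy:** $p(m,r)$ is the least *positive* accuracy of the maximal clique algorithm over Sperner hypergraphs with $m$ hyperedges and rank at most $r$.

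## 4 Worst-Case Analysis

We ask two questions. **Q1.** How does the worst case depend on hyperedge size? **Q2.** Can another algorithm avoid it? This section answers Q1, and Sec. 5 answers Q2 for unrestricted sizes. All proofs are in Appendix A.

**Theorem 1.** *Let $m\to\infty$, let $r=r(m)\ge2$ be arbitrary, and let $F$ denote either $\log(1/p(m,r))$ or $\log\mu(m,r)$.*

*(a) We always have $(0.618-o(1))\,U\le F\le(1+o(1))\,U$, where*
$$U=\min\Big\{\kappa\sqrt{r(r-1)m},\ \ 2\kappa\frac{mr}{\log r},\ \ W\Big\}.$$

*(b) If $\log r=o(\sqrt m)$, then $F\sim\kappa\sqrt{r(r-1)m}$. For fixed $r$, the two sides differ by $O_r(1)$.*

*(c) If $(\log r)/\sqrt m\to\infty$ and $\limsup(\log r)/m<2/3$, then $F\sim2\kappa\,mr/\log r$.*

*(d) If $\liminf(\log r)/m>2/3$, then $F\sim\min\{mr/\log r,\ W\}$.*

The exponent $W$ of [1] is the endpoint of this description: $F\sim W$ holds exactly when $r\ge(1-o(1))W$. Much smaller hyperedges are already harmful. The worst accuracy falls below $2^{-m}$ at rank $(1/\kappa+o(1))\sqrt m\approx1.89\sqrt m$. At rank three it is $\Theta(3^{-\sqrt{6m}/3})$.

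The upper bounds in (c) and (d) come from the following inequality.

**Theorem 2.** *Let $\mathcal H$ have $m$ hyperedges and total size at most $s$. For every integer $k\ge1$,*
$$\log|\mathcal M|\le 2\kappa\,\frac sk+2^k\log(s+1).$$
*If $k\ge2m/3$, the coefficient $2\kappa$ can be replaced by $1$. As $s\to\infty$, the maximum of $\log|\mathcal M|$ over all hypergraphs of total size at most $s$ is $(2\kappa+o(1))\,s/\log s$.*

The proof explains why the constant drops from $2\kappa\approx1.057$ to $1$. The most efficient constructions offer many independent three-way choices, using signatures of size about $\frac12\log r$. Each choice needs three disjoint signatures. These no longer fit in $[m]$ once $\log r>2m/3$, and two-way choices take over.

**Summary.** As $r$ grows, the exponent passes through four regimes. It is first proportional to $r\sqrt m$, then to $mr/\log r$ with two different constants, and finally it stays at $W$.

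## 5 Limits of Supervision

### 5.1 Arbitrary Algorithms

**Theorem 3.** *Let $m\ge4$.*

*(a) With no rank limit, $p(m,\infty)=1/\lambda(m)$.*

*(b) There is a distribution on hypergraphs with $m$ hyperedges and $\mathcal E\subseteq\mathcal M$ on which every algorithm has expected accuracy at most $m2^{-W}$. The algorithm may know the distribution and receive any number of independent training hypergraphs. Conversely, the maximal clique algorithm has accuracy at least $m/\lambda(m)=2^{-(1+o(1))W}$ whenever $\mathcal E\subseteq\mathcal M$.*

Hypergraphs with $\mathcal E\subseteq\mathcal M$ are Sperner. Up to the factor $m$, the bound of [1] therefore holds for every reconstruction method.

### 5.2 Clique Sampler

The method of [1] draws $k$-subsets from maximal cliques of size $n$ at a rate $x_{n,k}\in[0,1]$. Let $\mathcal Q_{n,k}$ be the set of such subset–clique pairs, and let $\mathcal E_{n,k}$ be the set of hyperedges occurring as the subset in one of them. Subject to a budget $\sum x_{n,k}|\mathcal Q_{n,k}|\le\beta$, the objective is
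$$f(x)=\sum_{E\in\mathcal E}\Big(1-\prod_{(n,k):\,E\in\mathcal E_{n,k}}(1-x_{n,k})\Big).$$
Theorem 4 of [1] gives a $1-1/e$ approximation. A direct reduction from maximum coverage [13] shows that the structure of projections does not allow a better constant.

**Theorem 4.** *For every $\varepsilon>0$, approximating $\max f$ within a factor $1-1/e+\varepsilon$ is NP-hard, even when $\mathcal M$ is part of the input.*

## 6 Additional Related Work

**Counting Maximal Sets.** Balogh, Das, Delcourt, Liu and Sharifzadeh [14] bound minimal generating sets of intersecting families by the set-pairs inequality. Lemma 1 borrows this idea and applies it only to pairs of low total degree. Lemma 2 is a fractional counterpart of the vertex cover and matching bounds of Hoang and Trung [15].

**Covering Arrays.** Clique covers of $K_t(v)$ correspond to covering arrays of strength two. Francetić [16] studies the version with bounded row weight. Lemma 5 is a standard design argument, and Lemma 8 is the classical binary construction of Katona and of Kleitman and Spencer [17, 18].

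**Random Hypergraphs.** Bresler, Guo and Polyanskiy [19] study thresholds for recovering a random uniform hypergraph from its projection. Their results concern typical inputs, whereas ours concern the worst case.

## 7 Conclusion

We have determined the order of the worst-case exponent of maximal clique reconstruction at every hyperedge size. The leading constant remains undetermined in two windows. For $\log r=\Theta(\sqrt m)$, our bounds on $F$ differ by a factor of at most $1.62$. At the jump $\log r\sim2m/3$, they differ by a factor of at most $1.06$. Closing the first gap is a natural next problem.

## A Proofs

### A.1 Proof of Theorem 2

Let $\Gamma$ be the complement of $G$. Two nodes are adjacent in $\Gamma$ exactly when their signatures are disjoint. Call an edge $uw$ of $\Gamma$ *light* if $d(u)+d(w)\le k$, and call its ends *light neighbors*.

**Lemma 1.** *There is a collection of at most $(s+1)^{2^k}$ sets $Z\subseteq V$ such that no $\Gamma[Z]$ has a light edge, and every independent set of $\Gamma$ lies in one of the sets $Z$.*

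*Proof.* Let $I$ be independent. For $1\le a<k$, let $I_a=\{u\in I:d(u)=a\}$. Choose an inclusion-minimal $T_a\subseteq I_a$ with the same set of light neighbors as $I_a$.

By minimality, each $u\in T_a$ has a light neighbor $w_u$ that is a light neighbor of no other $u'\in T_a$. Since $d(u')=d(u)$, an edge $u'w_u$ would be light, so there is no such edge. For $u,u'\in T_a$ we therefore have
$$\sigma(u')\cap\sigma(w_u)=\emptyset\iff u'=u.$$
Also $|\sigma(u)|=a$ and $|\sigma(w_u)|\le k-a$. By (F2), $|T_a|\le\binom ka$.

Put $T=\bigcup_aT_a$, so $|T|\le2^k$. Nodes of degree at least $k$ have no light neighbors, so $T$ and $I$ have the same light neighbors. Let $X$ be the set of nodes that are not light neighbors of $T$. Let $Z$ be the set of nodes of $X$ with no light neighbor in $X$. Then $\Gamma[Z]$ has no light edge.

Independence gives $I\subseteq X$. All light neighbors of $I$ lie outside $X$, so $I\subseteq Z$. Finally, $Z$ is determined by $T$. Since $|V|\le s$, there are at most $(s+1)^{2^k}$ choices of $T$. ∎

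**Lemma 2.** *A graph with a fractional vertex cover of weight at most $\tau$ has at most $2^{2\kappa\tau}$ maximal independent sets. If it is triangle-free, it has at most $2^\tau$.*

*Proof.* By (F3), take a cover with weight classes $V_0,V_{1/2},V_1$ and $|V_1|+|V_{1/2}|/2\le\tau$. All neighbors of $V_0$ lie in $V_1$.

Let $I$ be a maximal independent set, and fix $J=I\cap V_1$. Then $I\cap V_0$ consists of the nodes of $V_0$ with no neighbor in $J$. There are no edges between $V_0$ and $V_{1/2}$. Hence $I\cap V_{1/2}$ is a maximal independent set among the nodes of $V_{1/2}$ with no neighbor in $J$.

By (F1), there are at most $2^{|V_1|+\kappa|V_{1/2}|}$ choices of $I$. This is at most $2^{2\kappa\tau}$ because $2\kappa>1$. In the triangle-free case, the count is at most $2^{|V_1|+|V_{1/2}|/2}\le2^\tau$. ∎

Take a set $Z$ from Lemma 1. The weights $d(u)/k$ form a fractional vertex cover of $\Gamma[Z]$, of weight at most $s/k$. A maximal independent set of $\Gamma$ contained in $Z$ is also maximal in $\Gamma[Z]$. Applying Lemma 2 and summing over $Z$ proves the first inequality.

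A triangle in $\Gamma[Z]$ has three disjoint signatures, so its degrees sum to at most $m$. None of its edges is light, so its degrees sum to more than $3k/2$. For $k\ge2m/3$ this is impossible, and the triangle-free bound applies.

Now choose $k=\lfloor\log s-3\log\log s\rfloor$. Then $2^k\log(s+1)=O(s/\log^2s)$, and so
$$\log|\mathcal M|\le(2\kappa+o(1))\frac{s}{\log s}.\tag{1}$$
If this $k$ is at least $2m/3$, then (1) holds with $1$ in place of $2\kappa$.

For sharpness, (F4) gives a cover of $K_t(3)$ of total size at most $(3/2+o(1))\,t\log t$. This is at most $s$ for some $t=(2/3-o(1))\,s/\log s$. Taking its cliques as hyperedges gives $\log|\mathcal M|=t\log3=(2\kappa-o(1))\,s/\log s$. ∎

### A.2 An Upper Bound for Small Rank

Write $\Delta=\sqrt{r(r-1)m}$. The next lemma is the degeneracy argument of [5], summed so as to lose only a constant factor.

**Lemma 3.** *$\mu(m,r)=O(3^{\Delta/3})$, with an absolute implied constant.*

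*Proof.* The projection has at most $\Delta^2/2$ edges and at most $mr\le\Delta^2$ nodes. Repeatedly remove a node with the fewest remaining neighbors, and let $D_u$ be the number of neighbors of $u$ when it is removed. A maximal clique whose first node is $u$ consists of $u$ and a maximal clique among those neighbors. By (F1), $|\mathcal M|\le\sum_u3^{D_u/3}$.

Suppose some node has $D_u\ge x$, where $x\ge\Delta/2$ is an integer. Just before the first such node is removed, the remaining graph has minimum degree at least $x$. It therefore has between $x+1$ and $\Delta^2/x$ nodes, and its last $x$ nodes have $D_u<x$. So $x<\Delta$, and at most $\Delta^2/x-x\le3(\Delta-x)$ nodes have $D_u\ge x$. Hence
$$|\mathcal M|\le\Delta^2\,3^{\Delta/6}+\sum_{\Delta/2\le x<\Delta}3(\Delta-x)\,3^{x/3}=O(3^{\Delta/3}).\qquad∎$$

### A.3 Constructions

**Lemma 4.** *Let $t\ge2$, and suppose $K_t(v)$ has an $r$-cover with at most $m-1$ cliques. Then $\mu(m,r)\ge v^t$ and $p(m,r)\le mv^{-t}$. If $t>r$, then $p(m,r)\le3v^{-t}$.*

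*Proof.* Use the distinct inclusion-maximal members of the cover as hyperedges. Write the number of missing hyperedges as $3a+b$, with $a\ge0$ and $b\in\{1,2,3\}$. On new nodes, add $a$ disjoint triangles, each made of three pairs, and $b$ isolated pairs.

The result is Sperner and has $m$ hyperedges, rank at most $r$, and at least $v^t$ maximal cliques. The isolated pairs are recovered, so the accuracy is positive. If $t>r$, no other hyperedge is a maximal clique. ∎

**Lemma 5.** *For fixed $r$ and large $m$, the graph $K_t(3)$ has an $r$-cover with at most $m-1$ cliques for some $t=\Delta/3-O_r(1)$.*

*Proof.* Let $n\le\Delta-r^4$ be the largest integer with $n\equiv1\pmod{r(r-1)}$, and put $t=\lfloor n/3\rfloor$. Restrict the blocks of (F5) to $3t$ points, identified with the nodes of $K_t(3)$.

There are $3t\le n$ nonadjacent pairs, so at most $n$ blocks fail to be cliques. Replace each such block by the individual edges it contains. The number of cliques is at most
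$$\frac{n^2}{r(r-1)}+n\binom r2\le\frac{(n+r^4)^2}{r(r-1)}-1\le m-1.\qquad∎$$

The next two constructions share an operation. Number the nodes of each part by $[v]$. Let $P,P'$ be disjoint sets of parts with $|P|+|P'|\le r$. To *link* them, add the $v^2$ cliques $(P\times\{a\})\cup(P'\times\{b\})$ for $a,b\in[v]$. These cover every edge between $P$ and $P'$.

**Lemma 6.** *Let $q\ge3$ be prime, $r\ge2$, and $t=r\lfloor q/3\rfloor$. Then $K_t(3)$ has an $r$-cover with at most*
$$q^2+\tfrac q3N_3(r)+O(q+q^2/r)$$
*cliques, with an absolute implied constant.*

*Proof.* Put $g=\lfloor q/3\rfloor$. Label the nodes $(j,b)$, with $j\in[r]$ and $0\le b<3g$, so that the parts are $\{j\}\times\{3a,3a+1,3a+2\}$. The *slope* of such a part is $j\bmod q$. We add three kinds of cliques.

First, for each $(x,y)\in\mathbb F_q^2$, take $\{(j,b):y\equiv jx+b\pmod q\}$. It has at most one node for each $j$, so it is a clique of size at most $r$. Lines of different slopes meet, so these $q^2$ cliques cover all edges between parts of different slopes.

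Second, sort the parts by slope and cut the list into $g$ consecutive groups of $r$ parts. Cover the edges inside each group with $N_3(r)$ cliques. Each has size at most $r$.

Third, consider the parts of one slope. They are consecutive and number at most $g\lceil r/q\rceil\le(q+r)/3$, so they meet $O(1+q/r)$ groups. Split their intersection with each group into at most three pieces, each with at most $\lfloor r/2\rfloor$ parts. Link every two pieces of the same slope. This covers all remaining edges. There are $\min\{q,r\}$ slopes, so the number of added cliques is
$$O\big(\min\{q,r\}(1+q/r)^2\big)=O(q+q^2/r).\qquad∎$$

**Lemma 7.** *Let $v\in\{2,3\}$, let $g,h$ be integers with $2\le h\le\min\{g,r\}$, and put $t=g\lfloor r/h\rfloor$. Then $K_t(v)$ has an $r$-cover with at most $\lceil gN_v(r)/h\rceil+5g^2$ cliques.*

*Proof.* Divide the parts into $g$ groups of $\lfloor r/h\rfloor$ parts. Cover each group by a list of $N_v(r)$ cliques, obtained by restricting a cover of $K_r(v)$. Empty or repeated cliques are allowed.

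Interleave the lists: take the first clique of every group, then the second clique of every group in the same order, and so on. Since $h\le g$, any $h$ consecutive entries come from different groups. Their union is therefore a clique of size at most $r$. Cut the list into $\lceil gN_v(r)/h\rceil$ runs of length at most $h$, and replace each run by its union.

Finally, link every two groups. This is allowed because $h\ge2$, and it adds $v^2\binom g2\le5g^2$ cliques. ∎

**Lemma 8** ([17, 18]). *For $m\ge4$, the edges of $K_W(2)$ are covered by $m$ distinct maximal cliques.*

*Proof.* Index the parts by the $W$ sets $A\subseteq[m]$ of size $\lfloor m/2\rfloor$ that contain 1. Clique $i$ takes the first node of part $A$ if $i\in A$, and the second node otherwise. For $A\ne B$, the sets $A\cap B$, $A\setminus B$, $B\setminus A$ and $[m]\setminus(A\cup B)$ are all nonempty, so every edge is covered. Any two elements of $[m]$ are separated by some $A$, so the cliques are distinct. ∎

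### A.4 Proof of Theorem 3

**Part (a).** For a maximal intersecting family $\mathcal F$ on $[m]$, the set $C(\mathcal F)=\{u:\sigma(u)\in\mathcal F\}$ is a clique. This correspondence comes from [1]. Every maximal clique has this form, as we see by extending its signatures to a maximal intersecting family. Every hyperedge $E_i$ also has this form, using the star $\{A:i\in A\}$. Hence every hypergraph with $m$ hyperedges satisfies
$$|\mathcal E\cup\mathcal M|\le\lambda(m).\tag{2}$$
In particular, any positive accuracy is at least $1/\lambda(m)$.

For equality, take as nodes $\{1\}$ and all subsets of $[m]$ of size at least two. Let $E_i$ consist of the nodes containing $i$. This hypergraph is Sperner, since $\{i,l\}\in E_i\setminus E_j$ for distinct $i,j,l$.

A maximal intersecting family containing $\{i\}$ is the star at $i$. Every maximal intersecting family other than the stars at $2,\dots,m$ is therefore a set of nodes, and is a maximal clique. This gives $\lambda(m)-m+1$ maximal cliques, including $E_1$. For $i\ge2$, the node $[m]\setminus\{i\}$ extends the clique $E_i$, so $E_i\notin\mathcal M$. Thus $|\mathcal E\cap\mathcal M|=1$ and $|\mathcal E\cup\mathcal M|=\lambda(m)$.

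**Part (b).** Take the cliques of Lemma 8 as hyperedges. In each part, independently, swap the two nodes with probability $1/2$. The projection is unchanged, and each hyperedge becomes uniform over the $2^W$ maximal cliques.

The algorithm's input, and hence its output $\mathcal R$, is independent of the target hypergraph. Conditional on a nonempty $\mathcal R$,
$$\mathbb E\,\frac{|\mathcal E\cap\mathcal R|}{|\mathcal E\cup\mathcal R|}\le\frac{\mathbb E\,|\mathcal E\cap\mathcal R|}{|\mathcal R|}\le m2^{-W}.$$
An empty output has accuracy zero. The converse follows from (2) and (F6). ∎

### A.5 Proof of Theorem 1

Write $L=\log r$.

**Upper bounds.** Both choices of $F$ satisfy $F\le\log(m+\mu(m,r))$. We then have three bounds.

- Lemma 3 and $m\le\Delta^2$ give $F\le\kappa\Delta+O(1)$.
- Inequality (1) with $s=mr$ gives $F\le(2\kappa+o(1))\,mr/L$. In case (d), the integer $k\sim\log(mr)$ used in (1) eventually exceeds $2m/3$, so $F\le(1+o(1))\,mr/L$.
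- Inequality (2) and (F6) give $F\le(1+o(1))W$.

These imply all the upper bounds in the theorem.

**Lower bounds.** It suffices to treat subsequences on which $r$ is constant or tends to infinity, and on which $L/\sqrt m$ and $L/m$ have limits in $[0,\infty]$. Every construction below has $t=\Omega(\sqrt m)$ parts. The factor $m$ in Lemma 4 therefore does not affect the leading term.

*Case 1: $r$ is constant.* Lemmas 4 and 5 apply with $t>r$. They give $F\ge(t-1)\log3=\kappa\Delta-O_r(1)$. This proves (a) and (b) in this case.

*Case 2: $r\to\infty$ and $L=O(\sqrt m)$.* Let $q_0>0$ solve $q_0^2+q_0L/2=m$, so $q_0=\Theta(\sqrt m)$. Fix $\varepsilon\in(0,1)$. By the prime number theorem, choose a prime $q=(1-\varepsilon+o(1))q_0$. By (F4), the cover in Lemma 6 has at most
$$(1+o(1))(q^2+qL/2)\le(1-\varepsilon+o(1))m\le m-1$$
cliques. Applying Lemma 4 and letting $\varepsilon\to0$ gives
$$F\ge(1-o(1))\,\kappa rq_0.$$

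If $L=o(\sqrt m)$, then $q_0\sim\sqrt m$, which completes (b). In general, write $q_0=x\min\{\sqrt m,\,2m/L\}$. The equation for $q_0$ gives $m\le(x^2+x)m$, so $x\ge(\sqrt5-1)/2>0.618$. Since $\kappa r\min\{\sqrt m,\,2m/L\}\ge U$, part (a) follows in this case.

*Case 3: $L/\sqrt m\to\infty$ and $\lim L/m<1$.* Take any $v\in\{2,3\}$ with $\lim L/m<2/v$, and put $N=N_v(r)\sim vL/2$. Fix $\varepsilon>0$ small enough that $(1-\varepsilon)m/N\ge1$ for large $m$.

Since $m/N=o(\sqrt m)$, we can choose integers $h\to\infty$ with $hm/N=o(\sqrt m)$. In particular $h=o(\sqrt m)=o(r)$. Put $g=\lfloor(1-\varepsilon)hm/N\rfloor$, so that $g\ge h$ and $g^2=o(m)$.

Lemma 7 gives an $r$-cover of $K_t(v)$ with at most $(1-\varepsilon)m+o(m)\le m-1$ cliques, where
$$t=g\lfloor r/h\rfloor=(1-\varepsilon+o(1))\frac{2mr}{vL}.$$
Applying Lemma 4 and letting $\varepsilon\to0$ gives
$$F\ge(1-o(1))\,\frac{2\log v}{v}\cdot\frac{mr}{L}.$$
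The choice $v=3$ proves (c). The choice $v=2$ is available throughout this case and gives $F\ge(1-o(1))\,mr/L$.

*Case 4: $\lim L/m\ge1$.* Restrict the cover in Lemma 8 to $t=\min\{r,W\}$ parts. Remove repeated cliques, and add isolated pairs until there are $m$ hyperedges. The rank is at most $r$. Every hyperedge is a maximal clique, so the hypergraph is Sperner and its accuracy is positive. It has at least $2^t$ maximal cliques. Since $m/L\le1+o(1)$,
$$F\ge t-\log m\ge(1-o(1))\min\{mr/L,\ W\}.$$

Cases 3 and 4 together prove (d). They also prove (a) in their range, because $\min\{mr/L,\,W\}\ge U/(2\kappa)>0.94\,U$. ∎
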